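\documentclass[pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\PPT}{PPT}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Monotonicity of the $\alpha$-logarithmic negativity from random phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\alpha$-logarithmic negativities of Wang and Wilde connect the
logarithmic negativity of a finite-dimensional bipartite state to its
$\kappa$-entanglement. Their main theorem, proved by complex interpolation,
says that these quantities do not increase on average under instruments that
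completely preserve the positivity of the partial transpose. In this paper, we
give a short proof of that theorem for all $\alpha\in[1,\infty]$, using only
the scalar H\"older inequality and the basic properties of Schatten norms. We
insert random phases before and after a channel and note that every moment of
the resulting expectation value is a classical expectation. The proof shows
that the exponential of the $\alpha$-logarithmic negativity is already
monotone on average. The same lemma orders the family in $\alpha$, and we
recover the two limiting cases with explicit error bounds.
\end{abstract}

\maketitle

\section{Introduction}

A basic requirement on a measure of entanglement is that free operations
should not increase it, even on average over the outcomes of a measurement.
The logarithmic negativity $E_N$ \cite{VW02,P05} and the
$\kappa$-entanglement $E_\kappa$ \cite{WW20} meet this requirement for all
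operations that completely preserve the positivity of the partial transpose
(C-PPT-P operations) \cite{R01}, and hence for local operations and classical
communication.

Wang and Wilde \cite{WW19} placed these two measures at the ends of an ordered
family $E_N^\alpha$, with $\alpha\in[1,\infty]$. Their main result
\cite[Theorem~1]{WW19} is that, if a C-PPT-P instrument on finite-dimensional
systems turns $\rho$ into $\rho^x$ with probability $p(x)$, then
\begin{equation}
E_N^\alpha(\rho)\geq\sum_{x:p(x)>0}p(x)\,E_N^\alpha(\rho^x).
\label{eq:intro}
\end{equation}
The hard step in their proof is a data-processing inequality for the
sandwiched R\'enyi relative entropy \cite{MDSFT13,WWY14} with a first argument
that is Hermitian but need not be positive. Following Beigi \cite{B13}, they
obtain it from the Russo--Dye theorem and a Riesz--Thorin theorem for weighted
Schatten norms, which in turn rests on Hadamard's three-line theorem.

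\textit{Here we derive \eqref{eq:intro}, for every $\alpha\in[1,\infty]$, from
H\"older's inequality on a finite probability space.} The idea is as follows.
We need to bound a number $\Tr[H\mathcal{M}(X)]$, where $\mathcal{M}$ is a
channel, by norms of $X$ and $H$ that are weighted by states $\sigma$ and
$\mathcal{M}(\sigma)$. If $X$ and $H$ commute with their weights, the bound is
H\"older's inequality. If they do not, we conjugate them by random phases,
which leaves the norms unchanged and turns the number into a random variable.
Each moment of this variable is an instance of the commuting case, and the
even moments determine its largest modulus.

For positive semi-definite arguments, data processing has several other
proofs. Frank and Lieb \cite{FL13} use the concavity and convexity theorems of
Lieb and Ando, and Wilde \cite{W18} uses the operator Jensen inequality. The
most elementary one that we know of, and the closest to ours, is that of
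Mosonyi and Ogawa \cite[Section~III]{MO15}, which builds on Hayashi's pinching
method \cite{H02} (see also \cite[Section~4.3.3]{T16}). Any of these leads to
\eqref{eq:intro} once it is combined with a reduction from Hermitian to
positive inputs \cite{Wat05,A09} and with the remaining steps of \cite{WW19}.

We take from the pinching method the strategy of reaching the commuting case
through tensor powers; indeed, our average over phases is a pinching. The
simplification comes from averaging at both ends of the channel and reading
the result as a moment of one scalar function. It removes three parts of the
route through \cite{MO15}:

\begin{enumerate}
\item We never compare an operator with its pinched version in the operator
order. Thus we need neither the pinching inequality, nor a count of the
eigenvalues of $\sigma^{\otimes n}$, nor the monotonicity of trace functions.
The exact identity \eqref{eq:moment} takes their place.

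\item Even moments are insensitive to signs, so that no reduction to positive
operators is required.

\item The bound on $\Tr[H\mathcal{M}(X)]$ applies to an instrument directly.
We do not pass through measured divergences and their regularization, or
through the direct-sum inequality and the restriction to invertible states
that are used in \cite{WW19}.
\end{enumerate}

\noindent The other ingredients also have precedents. Barvinok \cite{Bar02}
used tensor powers and even moments to estimate the maximum of a function on
the orbit of a compact group. The weighted norms and their duality appear in
\cite{B13}, and our choice of reference states for the outcomes of the
instrument is that of \cite{WW19}.

Section~\ref{sec:def} recalls the definitions, and Section~\ref{sec:lemmas}
proves two lemmas. Section~\ref{sec:order} treats the ordering and the limits
of the family. Section~\ref{sec:monotone}, which relies only on the two
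lemmas, proves \eqref{eq:intro} in a slightly stronger form.
Section~\ref{sec:conclusion} concludes with a comment on the scope of the
method.

\section{$\alpha$-logarithmic negativity}
\label{sec:def}

As in \cite{WW19}, Hilbert spaces are finite dimensional. A channel is a
completely positive (CP) and trace-preserving map. Powers of a positive
semi-definite operator are taken on its support, so that its zeroth power is
the support projection. For $\alpha\in[1,\infty]$, we define $\alpha'$ by
$1/\alpha+1/\alpha'=1$, with $1/\infty=0$. The Schatten norm
$\Vert Y\Vert_\alpha$ is the $\ell_\alpha$ norm of the singular values of $Y$.
It obeys the triangle inequality, is unitarily invariant, and is
multiplicative under tensor products.

For a state $\sigma$ and Hermitian operators $X$ and $H$, set
\begin{align}
\mu_\alpha(X\Vert\sigma)&\equiv
\big\Vert\sigma^{-\frac{1}{2\alpha'}}X\sigma^{-\frac{1}{2\alpha'}}
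\big\Vert_\alpha,
\label{eq:mu}\\
\Vert H\Vert_{\alpha',\sigma}&\equiv
\big\Vert\sigma^{\frac{1}{2\alpha'}}H\sigma^{\frac{1}{2\alpha'}}
\big\Vert_{\alpha'}.
\label{eq:weighted}
\end{align}
Formula \eqref{eq:mu} applies when $\supp(X)\subseteq\supp(\sigma)$, and
otherwise $\mu_\alpha(X\Vert\sigma)\equiv+\infty$. Let $T_B$ be the partial
transpose on $B$, and let $\PPT(A\!:\!B)$ be the set of states $\sigma_{AB}$
with $T_B(\sigma_{AB})\geq0$.

\begin{definition}[$\alpha$-logarithmic negativity \cite{WW19}]
For a bipartite state $\rho_{AB}$ and $\alpha\in[1,\infty]$,
\begin{equation}
E_N^\alpha(\rho_{AB})\equiv\log_2\inf_{\sigma\in\PPT(A:B)}
\mu_\alpha(T_B(\rho_{AB})\Vert\sigma).
\end{equation}
\end{definition}

The infimum is finite because the maximally mixed state is allowed. We drop
the system labels on states from now on.

\section{Properties of the function $\mu_\alpha(X\Vert\sigma)$}
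\label{sec:lemmas}

The first lemma writes $\mu_\alpha$ as the value of a suitably normalized
observable.

\begin{lemma}
\label{lem:witness}
Let $\sigma$ be a state, let $X\neq0$ be Hermitian with
$\supp(X)\subseteq\supp(\sigma)$, and let $\alpha\in[1,\infty]$. Then there is
a Hermitian $H$ such that
\begin{equation}
\Vert H\Vert_{\alpha',\sigma}=1,\qquad\Tr[HX]=\mu_\alpha(X\Vert\sigma).
\end{equation}
\end{lemma}

\begin{proof}
Diagonalize the operator inside the norm in \eqref{eq:mu} as
$\sum_iy_i|i\rangle\langle i|$, in an orthonormal basis of $\supp(\sigma)$.
Choose a real vector $z$ with $\Vert z\Vert_{\alpha'}=1$ and
$\sum_iz_iy_i=\Vert y\Vert_\alpha$. Then
$H=\sigma^{-\frac{1}{2\alpha'}}\big(\sum_iz_i|i\rangle\langle i|\big)
\sigma^{-\frac{1}{2\alpha'}}$ has both properties.
\end{proof}

\medskip
The second lemma is a H\"older inequality with a channel between the two
factors.

\begin{lemma}
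\label{lem:holder}
Let $\mathcal{M}$ be a channel, let $\sigma$ be a state, and set
$\tau\equiv\mathcal{M}(\sigma)$. Let $X$ and $H$ be Hermitian operators on the
input and output of $\mathcal{M}$, with $\supp(X)\subseteq\supp(\sigma)$. Then
for $1\leq\alpha\leq\beta\leq\infty$,
\begin{equation}
\big|\Tr[H\mathcal{M}(X)]\big|\leq
\mu_\beta(X\Vert\sigma)\,\Vert H\Vert_{\alpha',\tau}.
\label{eq:holder}
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $[X,\sigma]=0$ and $[H,\tau]=0$. In common eigenbases, we
can write
\begin{align}
\sigma&=\sum_is_i|e_i\rangle\langle e_i|,&
X&=\sum_is_ia_i|e_i\rangle\langle e_i|,\\
\tau&=\sum_jt_j|f_j\rangle\langle f_j|,&
H&=\sum_jh_j|f_j\rangle\langle f_j|,
\end{align}
where the form of $X$ uses the support condition. The numbers
\begin{equation}
P(i,j)\equiv s_i\,\langle f_j|\mathcal{M}(|e_i\rangle\langle e_i|)|f_j\rangle
\end{equation}
form a probability distribution with marginals $s_i$ and $t_j$. Substituting
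into the definitions, we find that
\begin{gather}
\Tr[H\mathcal{M}(X)]=\sum_{i,j}P(i,j)\,a_ih_j,\\
\mu_\beta(X\Vert\sigma)=\Vert a\Vert_{L^\beta(P)},\qquad
\Vert H\Vert_{\alpha',\tau}=\Vert h\Vert_{L^{\alpha'}(P)}.
\end{gather}
Since $1/\beta+1/\alpha'\leq1$, the bound \eqref{eq:holder} is H\"older's
inequality for the probability distribution $P$.

In general, fix eigenbases of $\sigma$ and $\tau$. Let $U$ and $V$ be diagonal
unitaries in these respective bases, with all of their diagonal entries
independent and uniform on the unit circle. Define the real random variable
\begin{equation}
g(U,V)\equiv\Tr[VHV^\dag\,\mathcal{M}(UXU^\dag)]
\end{equation}
and the Hermitian operators
\begin{equation}
X_n\equiv\E\big[(UXU^\dag)^{\otimes n}\big],\quad
H_n\equiv\E\big[(VHV^\dag)^{\otimes n}\big].
\end{equation}
The independence of $U$ and $V$ gives
\begin{equation}
\E[g^n]=\Tr[H_n\,\mathcal{M}^{\otimes n}(X_n)].
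\label{eq:moment}
\end{equation}

Write $u_i$ for the diagonal entries of $U$. The entry of $X_n$ in row
$(i_1,\ldots,i_n)$ and column $(k_1,\ldots,k_n)$ carries the factor
$\E[u_{i_1}\cdots u_{i_n}\bar u_{k_1}\cdots\bar u_{k_n}]$. This vanishes
unless the two strings are rearrangements of each other, in which case they
label the same eigenvalue of $\sigma^{\otimes n}$. Hence
$[X_n,\sigma^{\otimes n}]=0$, and likewise $[H_n,\tau^{\otimes n}]=0$.

Because $U$ commutes with $\sigma$ and $V$ with $\tau$, we have
$\supp(X_n)\subseteq\supp(\sigma^{\otimes n})$, and the three properties of
Schatten norms listed in Section~\ref{sec:def} give
\begin{align}
\mu_\beta(X_n\Vert\sigma^{\otimes n})&\leq\mu_\beta(X\Vert\sigma)^n,\\
\Vert H_n\Vert_{\alpha',\tau^{\otimes n}}&\leq\Vert H\Vert_{\alpha',\tau}^n.
\end{align}
Let $c$ be the right-hand side of \eqref{eq:holder}. Applying the commuting
case to the channel $\mathcal{M}^{\otimes n}$ in \eqref{eq:moment}, we
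conclude that $\E[g^n]\leq c^n$ for all $n$.

For $b>c$ and even $n$, it follows that $\Pr\{|g|>b\}\leq(c/b)^n$, and so this
probability is zero. The set $\{|g|>b\}$ is open in the torus of phases, and
it is therefore empty. Thus $|g(I,I)|\leq c$, which is \eqref{eq:holder}.
\end{proof}

\medskip
Taking $\mathcal{M}=\operatorname{id}$ and $H=I$ shows that
$\mu_\alpha(X\Vert\sigma)\geq|\Tr[X]|$. In particular,
$E_N^\alpha(\rho)\geq0$.

\section{Ordering and limits of the $\alpha$-logarithmic negativity}
\label{sec:order}

The ordering of the family is the second place where \cite{WW19} uses complex
interpolation. It is the case $\mathcal{M}=\operatorname{id}$ of
Lemma~\ref{lem:holder}.

\begin{proposition}[Ordering]
\label{prop:order}
Let $\rho$ be a bipartite state. If $1\leq\alpha\leq\beta\leq\infty$, then
$E_N^\alpha(\rho)\leq E_N^\beta(\rho)$.
\end{proposition}

\begin{proof}
Let $X=T_B(\rho)$, and let $\sigma\in\PPT(A\!:\!B)$ satisfy
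$\supp(X)\subseteq\supp(\sigma)$. With $H$ from Lemma~\ref{lem:witness},
Lemma~\ref{lem:holder} gives
$\mu_\alpha(X\Vert\sigma)=\Tr[HX]\leq\mu_\beta(X\Vert\sigma)$. Now take the
infimum over $\sigma$.
\end{proof}

\medskip
Recall that $E_N(\rho)\equiv\log_2\Vert T_B(\rho)\Vert_1$ and
\begin{multline}
E_\kappa(\rho)\equiv\log_2\inf\{\Tr[S]:S\geq0,\\
-T_B(S)\leq T_B(\rho)\leq T_B(S)\}.
\label{eq:kappa}
\end{multline}
We identify the endpoints as in \cite{WW19}. For the limit
$\alpha\to\infty$, a direct estimate replaces the minimax theorem used there.

\begin{proposition}[Limits]
Let $\rho$ be a bipartite state on a space of total dimension $d$. Then
$E_N^1(\rho)=E_N(\rho)$ and $E_N^\infty(\rho)=E_\kappa(\rho)$, and for
$1<\alpha<\infty$,
\begin{align}
0\leq E_N^\alpha(\rho)-E_N(\rho)&\leq\frac{\alpha-1}{\alpha}\log_2d,
\label{eq:lim1}\\
0\leq E_\kappa(\rho)-E_N^\alpha(\rho)&\leq\frac{1}{\alpha}\log_2d.
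\label{eq:lim2}
\end{align}
\end{proposition}

\begin{proof}
Take $X$ and $\sigma$ as in the previous proof. Then
$\mu_1(X\Vert\sigma)=\Vert X\Vert_1$, which gives $E_N^1=E_N$. Also,
$\mu_\infty(X\Vert\sigma)$ is the least $\lambda$ with
$-\lambda\sigma\leq X\leq\lambda\sigma$. Every $S$ allowed in
\eqref{eq:kappa} has $T_B(S)\geq0$ and $\Tr[S]\geq1$, so that the substitution
$T_B(S)=\lambda\sigma$ gives $E_N^\infty=E_\kappa$. The two lower bounds now
follow from Proposition~\ref{prop:order}.

For the upper bound in \eqref{eq:lim1}, note that
\begin{equation}
\mu_\alpha(X\Vert I/d)=d^{1/\alpha'}\Vert X\Vert_\alpha
\leq d^{1/\alpha'}\Vert X\Vert_1.
\end{equation}
For the one in \eqref{eq:lim2}, consider the invertible state
$\omega\equiv\sigma/\alpha'+I/(\alpha d)\in\PPT(A\!:\!B)$. It commutes with
$\sigma$, and the weighted arithmetic--geometric mean inequality for its
eigenvalues gives $\omega\geq d^{-1/\alpha}\sigma^{1/\alpha'}$. Hence
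\begin{align}
\mu_\infty(X\Vert\omega)
&\leq\big\Vert\omega^{-\frac12}\sigma^{\frac{1}{2\alpha'}}\big\Vert_\infty^2\,
\big\Vert\sigma^{-\frac{1}{2\alpha'}}X\sigma^{-\frac{1}{2\alpha'}}
\big\Vert_\infty\nonumber\\
&\leq d^{1/\alpha}\mu_\alpha(X\Vert\sigma),
\end{align}
and it remains to take the infimum over $\sigma$.
\end{proof}

\section{Entanglement monotonicity of the $\alpha$-logarithmic negativity}
\label{sec:monotone}

A C-PPT-P instrument is a finite collection $\{\mathcal{N}^x\}_x$ of CP maps
from $AB$ to $A'B'$ such that $\sum_x\mathcal{N}^x$ preserves the trace and
each map
\begin{equation}
\mathcal{M}^x\equiv T_{B'}\circ\mathcal{N}^x\circ T_B
\end{equation}
is CP as well.

\begin{theorem}[Entanglement monotone]
\label{thm:main}
Let $\{\mathcal{N}^x\}_x$ be a C-PPT-P instrument between finite-dimensional
systems, and let $\rho$ be a state of $AB$. Set
$p(x)\equiv\Tr[\mathcal{N}^x(\rho)]$ and, when $p(x)>0$,
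$\rho^x\equiv\mathcal{N}^x(\rho)/p(x)$. Then for all $\alpha\in[1,\infty]$,
\begin{equation}
2^{E_N^\alpha(\rho)}\geq\sum_{x:p(x)>0}p(x)\,2^{E_N^\alpha(\rho^x)},
\label{eq:strong}
\end{equation}
and consequently
\begin{equation}
E_N^\alpha(\rho)\geq\sum_{x:p(x)>0}p(x)\,E_N^\alpha(\rho^x).
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Put $X\equiv T_B(\rho)$ and $X^x\equiv T_{B'}(\rho^x)$, so that
$\mathcal{M}^x(X)=p(x)X^x$ when $p(x)>0$. Let $\sigma\in\PPT(A\!:\!B)$ satisfy
$\supp(X)\subseteq\supp(\sigma)$. The map
\begin{equation}
\mathcal{M}(\cdot)\equiv\sum_x|x\rangle\langle x|\otimes\mathcal{M}^x(\cdot)
\end{equation}
is a channel, and so $q(x)\equiv\Tr[\mathcal{M}^x(\sigma)]$ is a probability
distribution.

Fix $x$ with $p(x)>0$. For some $\lambda>0$ we have
$0\leq X+\lambda\sigma\leq2\lambda\sigma$, and therefore
\begin{equation}
0\leq p(x)X^x+\lambda\mathcal{M}^x(\sigma)\leq2\lambda\mathcal{M}^x(\sigma).
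\end{equation}
It follows that $X^x$ vanishes on the kernel of $\mathcal{M}^x(\sigma)$. Since
$X^x\neq0$, we get $q(x)>0$, and the support of the state
$\sigma^x\equiv\mathcal{M}^x(\sigma)/q(x)$ contains that of $X^x$. This state
lies in $\PPT(A'\!:\!B')$ because
\begin{equation}
q(x)\,T_{B'}(\sigma^x)=\mathcal{N}^x(T_B(\sigma))\geq0.
\end{equation}

Let $H^x$ be the operator that Lemma~\ref{lem:witness} provides for $X^x$ and
$\sigma^x$, and set
$H\equiv\sum_{x:p(x)>0}|x\rangle\langle x|\otimes H^x$. Evaluating
\eqref{eq:weighted} block by block gives
\begin{equation}
\Vert H\Vert_{\alpha',\mathcal{M}(\sigma)}
=\Big(\sum_{x:p(x)>0}q(x)\Big)^{1/\alpha'}\leq1.
\label{eq:Hnorm}
\end{equation}
We then have
\begin{align}
\sum_{x:p(x)>0}p(x)\,2^{E_N^\alpha(\rho^x)}
&\leq\sum_{x:p(x)>0}p(x)\,\mu_\alpha(X^x\Vert\sigma^x)\nonumber\\
&=\Tr[H\mathcal{M}(X)]\nonumber\\
&\leq\mu_\alpha(X\Vert\sigma).
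\end{align}
The first inequality holds because $\sigma^x\in\PPT(A'\!:\!B')$. The equality
comes from the choice of $H^x$. The last inequality is Lemma~\ref{lem:holder}
with $\beta=\alpha$, together with \eqref{eq:Hnorm}. The infimum over $\sigma$
gives \eqref{eq:strong}, and concavity of the logarithm gives \eqref{eq:main}.
\end{proof}

\begin{remark}
Inequality \eqref{eq:main} is \cite[Theorem~1]{WW19}. The stronger form
\eqref{eq:strong} is not stated there, although it can also be deduced from
the data-processing lemma of that paper. Both extend to countably many
outcomes: merge all but finitely many outcomes into one, drop the merged term
from \eqref{eq:strong}, and let the finite set grow.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have shown that, in finite dimensions, the monotonicity and the ordering of
the $\alpha$-logarithmic negativities both follow from one inequality,
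Lemma~\ref{lem:holder}, whose proof is the scalar H\"older inequality applied
to moments. The argument treats singular states and the values $\alpha=1$ and
$\alpha=\infty$ in the same way as all other cases.

Complete positivity enters that lemma only through the positivity of every
tensor power $\mathcal{M}^{\otimes n}$, as it does in \cite{MO15}. For this
reason, we do not recover the auxiliary data-processing inequality
\cite[Lemma~2]{WW19} for maps that are merely positive. The monotonicity
theorem does not need that generality, since the maps $\mathcal{M}^x$ are CP
by the definition of a C-PPT-P instrument. It would be interesting to know
whether an equally short moment argument can cover all positive maps.

\end{document}
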